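# THE EXCEPTIONAL SET FOR THE SINGLE-DIRECTIONAL PROPERTY: A SHARP BOUND IN $\mathbb R^n$ AND THE ROLE OF SEPARABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel, García and Hadjisavvas proved that a quasimonotone set-valued map is locally single-directional wherever it has the Aubin property at a nonzero value. We drop the Aubin property and study the exceptional set, where an arbitrary quasimonotone map $T$ fails to be single-directional. In $\mathbb R^n$, $n\ge2$, we give each point $y$ the weight $1-\cos\theta$, where $\theta$ is the angular diameter of $T(y)$. The weighted area of the exceptional set inside a convex body is then at most the surface area of the body. This is the first of a family of inequalities, one for each codimension $1\le k\le n-1$, whose weights cannot be increased at any angle. In a separable Banach space the exceptional set lies in countably many Lipschitz hypersurfaces. It can be the whole space if the density has uncountable cofinality or is at least the continuum. For pseudomonotone maps it is meagre in every space of Stegall's class. Consequences for normal operators and variational systems are given.

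**Key words.** Single-directional property, Quasimonotone map, Aubin property, Hausdorff measure, Intrinsic volume, Normal operator, Parametric variational systems.

**AMS subject classifications.** 47H05, 49J53, 52A22, 46B26

## 1. Introduction.

Let $Y$ be a real Banach space and $T:Y\to2^{Y^*}$. There are two classical kinds of single-valuedness theorem for monotone $T$. The first assumes some continuity at a given point. The second assumes no continuity and shows that the points of multivaluedness are rare. They form a meagre set in large classes of spaces (Kenderov [16]), and they lie in countably many Lipschitz hypersurfaces if $Y$ is separable (Zajíček [20]).

For quasimonotone maps the appropriate conclusion is that $T(y)$ lies in a half-line. Aussel, García and Hadjisavvas [7, Propositions 3.2 and 3.4] obtained it near $y$ from the Aubin property around $(y,y^*)$, provided that $y^*\neq0$ or that $T$ is convex-valued. This line of work was continued, and related to Kenderov's theorems, by Aussel and Fabian [5] and by Aussel and García [6]. In Asplund spaces, Aussel and Eberhard [4] gave sufficient conditions for a quasimonotone map of cusco type to be single-directional on a dense $G_\delta$ set.

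Here nothing is assumed about the domain, the values or the continuity of $T$. Our main result is Theorem 4.1. Its first case says that for every quasimonotone $T$ on $\mathbb R^n$, $n\ge2$, and every compact convex $K$ with nonempty interior,

$$\int_K^*\big(1-\cos\operatorname{ang}T(y)\big)\,d\mathcal H^{n-1}(y)\le\mathcal H^{n-1}(\operatorname{bd}K).\tag{1.1}$$

Here $\int^*$ is the upper integral and $\mathcal H^{m}$ is Hausdorff measure. The number $\operatorname{ang}T(y)$ is the supremum of the angles between nonzero elements of $T(y)$, or $0$ if there are none. On the domain of $T$, the integrand vanishes exactly where $T$ is single-directional. The theorem gives a corresponding inequality in each codimension $k\le n-1$, and the weight is optimal for every $n$, $k$ and angle (Proposition 4.5).

Two earlier estimates are close to this one. Alberti, Ambrosio and Cannarsa [2] bounded weighted measures of the singular sets of a convex function. Such bounds involve the size of the subgradients, which quasimonotonicity does not control. Manselli and Pucci [18] and Aichholzer et al. [1] bounded the lengths of steepest descent curves and of generalized self-approaching curves by means of their convex hulls. For a single such curve in the plane, the constant in (1.1) and the role of logarithmic spirals come from those works. We treat all dimensions and codimensions $k\le n-1$, and the map need not come from a function or from nested convex sets.

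In Section 3 we consider Banach spaces. Zajíček's covering argument adapts to quasimonotone maps on separable spaces (Proposition 3.1). The nonseparable theory, however, differs from the monotone one. For example, every nonseparable Hilbert space carries an everywhere defined quasimonotone map with closed graph which is nowhere single-directional (Theorem 3.2). This leads to a characterization of separability. For pseudomonotone maps the generic result holds in Stegall's class, which includes all Asplund spaces (Theorem 3.5). Section 4 contains the sharp estimates, and Section 5 treats normal operators and variational systems.

## 2. Definitions and basic properties.

A map $T:Y\to2^{Y^*}$, possibly with empty values, is

- *quasimonotone* if there are no $(x,x^*),(y,y^*)\in\operatorname{Gr}T$ with
$$\langle x^*,y-x\rangle>0\quad\text{and}\quad\langle y^*,x-y\rangle>0;\tag{2.1}$$
- *pseudomonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle>0$ for all $(x,x^*),(y,y^*)\in\operatorname{Gr}T$;
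- *single-directional* at $y\in\operatorname{Dom}T$ if $T(y)\subset\mathbb R_+y^*$ for some $y^*\in T(y)$.

A *Lipschitz surface of codimension $k$* is a set $\{z+\varphi(z):z\in Z\}$, where $Y=Z\oplus L$, $Z$ is closed, $\dim L=k$ and $\varphi:Z\to L$ is Lipschitz. For $k\geq1$ it is closed and nowhere dense. For $k=1$ it is called a Lipschitz hypersurface.

**Definition 2.1.** *A set $A\subset Y^*$* blocks *a subspace $L\subset Y$ if for each $d\in L\setminus\{0\}$ there is $a\in A$ with $\langle a,d\rangle>0$. For $k\ge1$, $\Sigma_k(T)$ is the set of $y$ such that $T(y)$ blocks some $k$-dimensional subspace.*

**Lemma 2.2.** *i) A set containing $k+1$ linearly independent functionals blocks some $k$-dimensional subspace.*

*ii) A nonempty set $A$ blocks no line if and only if $A\subset\mathbb R_+a$ for some $a\in A$. Thus $\Sigma_1(T)$ is the set of points of $\operatorname{Dom}T$ where $T$ is not single-directional.*

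*Proof.* i) Let $a_0,\dots,a_k$ be independent. Choose $d_1,\dots,d_k$ with $\langle a_i,d_j\rangle=\delta_{ij}$ and $\langle a_0,d_j\rangle=-1$ for $1\le i,j\le k$. If $d\ne0$ is in their span, the numbers $\langle a_i,d\rangle$ have sum zero and are not all zero. So one of them is positive.

ii) A half-line blocks no line. If $A$ is not of the stated form, it contains two independent elements or two nonzero elements with opposite directions. In both cases it blocks a line. □

Let $B^*$ be the closed unit ball of $Y^*$ with the weak\* topology. Let $\widehat T$ be the map whose graph is the closure in $Y\times B^*$ of
$$\{(y,y^*/\|y^*\|):y^*\in T(y)\setminus\{0\}\}.$$
The pairing is jointly continuous on $Y\times B^*$, so (2.1) is an open condition there. Hence $\widehat T$ is quasimonotone whenever $T$ is. Every subspace blocked by $T(y)$ is blocked by $\widehat T(y)$.

We also set
$$s(y;d)=\sup\{\langle y^*,d\rangle/\|y^*\|:y^*\in T(y)\setminus\{0\}\},$$
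$$E(L,\delta)=\{y:s(y;d)\ge\delta\|d\|\text{ for all }d\in L\}.$$
If $T(y)$ has a nonzero element, then $s(y;\cdot)$ is positively homogeneous and $1$-Lipschitz.

**Lemma 2.3.** *i) Suppose that $T(y)$ blocks the span of independent vectors $d_1,\dots,d_k$. Then there is a rational $\delta>0$ such that $y\in E(\operatorname{span}(e_1,\dots,e_k),\delta)$ whenever each $e_i$ is close enough to $d_i$.*

*ii) If $T$ is quasimonotone and $x,y\in E(L,\delta)$, then $\|y-x-d\|\ge\delta\|d\|$ for all $d\in L$.*

*Proof.* i) The function $(c,e)\mapsto s(y;\sum c_ie_i)/\|\sum c_ie_i\|$ is continuous near the compact set $S^{k-1}\times\{(d_1,\dots,d_k)\}$ and positive on it. It therefore has a positive lower bound on a neighbourhood of that set.

ii) Suppose $\|y-x-d\|<\delta\|d\|$. Then
$$s(x;y-x)\ge s(x;d)-\|y-x-d\|>0.$$
Using $-d$ in the same way gives $s(y;x-y)>0$. This is the forbidden situation (2.1). □

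## 3. Single-directional property in Banach spaces.

We begin with the separable case, following the method that Zajíček [20] used for monotone maps.

**Proposition 3.1.** *Let $Y$ be separable and $T$ quasimonotone. For each $k\ge1$, $\Sigma_k(T)$ is covered by countably many Lipschitz surfaces of codimension $k$. In particular, $\Sigma_1(T)$ is meagre.*

*Proof.* Fix a countable dense subset of $Y$. By Lemma 2.3 i), $\Sigma_k(T)$ is covered by the sets $E(L,\delta)$ with $\delta>0$ rational and $L$ spanned by $k$ independent vectors of that subset.

Write $Y=Z\oplus L$ with $Z$ closed. If $x,y\in E(L,\delta)$ and $y-x=z+d$ with $z\in Z$ and $d\in L$, Lemma 2.3 ii) gives $\|d\|\le\|z\|/\delta$. So $E(L,\delta)$ is the graph of a Lipschitz map from a subset of $Z$ into $L$. This map extends, coordinate by coordinate, to a Lipschitz map on $Z$. □

Write $\operatorname{dens}Y$ for the least cardinality of a dense subset of $Y$, and $\mathfrak c$ for the cardinality of $\mathbb R$.

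**Theorem 3.2.** *Suppose that one of the following holds:*

*a) $\operatorname{dens}Y$ has uncountable cofinality;*

*b) $Y$ is nonseparable and weakly compactly generated (for instance, reflexive);*

*c) $\operatorname{dens}Y\ge\mathfrak c$.*

*Then there is a quasimonotone $T:Y\to2^{Y^*}$ with norm$\times$weak\* closed graph all of whose values are infinite-dimensional subspaces. In particular, $\Sigma_k(T)=Y$ for every $k$.*

*Proof.* Call an increasing transfinite family $(Y_\alpha)_{\alpha<\lambda}$ of proper closed subspaces with union $Y$ an *exhausting chain*. We first produce one. The arguments are close to those used in [13] to cover spaces by hyperplanes.

In case a), let $\lambda=\operatorname{dens}Y$ and let $\{y_\beta:\beta<\lambda\}$ be dense. The closed span $Y_\alpha$ of $\{y_\beta:\beta<\alpha\}$ is proper, since its density is smaller than $\lambda$. Every point is the limit of a sequence of points $y_\beta$, and the indices of this sequence are bounded below $\lambda$. So the chain is exhausting.

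If a bounded operator $Y\to Z$ has dense range, the preimage of an exhausting chain of $Z$ is an exhausting chain of $Y$. This settles case b), because $Y$ then has a complemented subspace of density $\aleph_1$ [3].

In case c), suppose first that $B^*$ is countably tight, that is, each point in the closure of a subset is in the closure of a countable part of it. Take a subspace of $Y$ of density $\mathfrak c$ and a set $A\subset B^*$ of cardinality $\mathfrak c$ which is $1$-norming for it. The closure $\Omega$ of $A$ is the union of at most $\mathfrak c$ separable compact sets, each of weight at most $\mathfrak c$. Thus $\Omega$ has a network of cardinality at most $\mathfrak c$. Being compact, it has weight at most $\mathfrak c$, and so $\operatorname{dens}C(\Omega)\le\mathfrak c$. The evaluation operator $Y\to C(\Omega)$ is isometric on the chosen subspace. The closure of its range therefore has density exactly $\mathfrak c$. Since $\mathfrak c$ has uncountable cofinality, the two preceding paragraphs apply.

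If $B^*$ is not countably tight, there are nonzero functionals $(u_\beta)_{\beta<\omega_1}$ such that $\{\beta:\langle u_\beta,y\rangle\neq0\}$ is countable for each $y$. This is [13, Lemmas 23 and 24], which rests on [15]. The subspaces $Y_\alpha=\bigcap_{\beta\ge\alpha}\ker u_\beta$, $\alpha<\omega_1$, then form an exhausting chain.

Now take any exhausting chain. At each nonzero limit ordinal $\alpha$, replace $Y_\alpha$ by the closure of $\bigcup_{\beta<\alpha}Y_{\beta+1}$. The chain remains exhausting. Each $Y_\alpha$ has infinite codimension, since otherwise the chain would be eventually constant. Define
$$\alpha(y)=\min\{\alpha:y\in Y_\alpha\},\qquad T(y)=Y_{\alpha(y)}^\perp .$$
If $\alpha(x)\le\alpha(y)$, every element of $T(y)$ vanishes at $x-y$. Hence $T$ is quasimonotone.

Finally, let a net $(y_i,y_i^*)$ in $\operatorname{Gr}T$ converge to $(y,y^*)$. All the $y_i^*$ vanish on $Y_0$. If $\beta<\alpha(y)$, then eventually $y_i\notin Y_\beta$, so $y_i^*$ vanishes on $Y_{\beta+1}$. Thus $y^*$ vanishes on $Y_0\cup\bigcup_{\beta<\alpha(y)}Y_{\beta+1}$, which is dense in $Y_{\alpha(y)}$. So $y^*\in T(y)$. □

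**Corollary 3.3.** *A Banach space $Y\neq\{0\}$ is separable if and only if, for every closed subspace $Z\ne\{0\}$, every quasimonotone map $Z\to2^{Z^*}$ with nonempty values is single-directional at some point. If $\mathfrak c<\aleph_\omega$, it suffices to consider $Z=Y$.*

*Proof.* One implication follows from Proposition 3.1 and Baire's theorem. Conversely, a nonseparable space has a closed subspace of density $\aleph_1$, to which Theorem 3.2 a) applies. If $\mathfrak c<\aleph_\omega$, every uncountable cardinal below $\mathfrak c$ is regular, so a nonseparable $Y$ itself satisfies a) or c). □

Pseudomonotonicity excludes this pathology in a large class of spaces. We need the following pointwise criterion. It isolates the argument of [7, Proposition 3.2]; see also [5, 6].

**Lemma 3.4.** *Let $T$ be quasimonotone, $y\in Y$ and $w\in Y^*\setminus\{0\}$. Suppose that whenever $\langle w,d\rangle<0$ there are $t>0$ and $u\in T(y+td)$ with $\langle u,d\rangle<0$. Then $T(y)\subset\mathbb R_+w$.*

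*Proof.* By quasimonotonicity, each element of $T(y)$ is nonpositive on the half-space $\{d:\langle w,d\rangle<0\}$. It is therefore a nonnegative multiple of $w$. □

An *usco* is an upper semicontinuous map with nonempty compact values. Every usco contains a minimal one. The space $Y$ is in *Stegall's class* if every minimal weak\* usco from a Baire space into $Y^*$ is single-valued on a residual set. This class contains all Asplund spaces, all weakly compactly generated spaces and all spaces with an equivalent Gâteaux smooth norm. See [11], which also presents the minimal usco technique used below.

**Theorem 3.5.** *If $Y$ is in Stegall's class and $T$ is pseudomonotone, then $\Sigma_1(T)$ is meagre.*

*Proof.* Let $O$ be the union of the open sets $H=\{y:\langle a^*,y-a\rangle>0\}$ over $(a,a^*)\in\operatorname{Gr}T$. Every point at which $T$ has a nonzero value lies in $\operatorname{cl}O$, and $\operatorname{bd}O$ is nowhere dense. By the Banach category theorem, it suffices to show that $\Sigma_1(T)\cap H$ is meagre for each such $H$.

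For $m\ge1$ put
$$T_m(y)=\{v\in\widehat T(y):\langle v,y-a\rangle\ge1/m\}.$$
Its graph is closed in $Y\times B^*$. Since $B^*$ is compact, the domain $F_m$ of $T_m$ is closed and $T_m$ is an usco on it. Pseudomonotonicity gives $\Sigma_1(T)\cap H\subset\bigcup_mF_m$.

On $\operatorname{int}F_m$ choose a minimal usco $U\subset T_m$. For $y$ in a residual subset of $\operatorname{int}F_m$ we have $U(y)=\{w\}$, and $w\neq0$ by the definition of $T_m$. Upper semicontinuity of $U$ shows that $\widehat T$ satisfies the hypothesis of Lemma 3.4 at $y$. Thus $y\notin\Sigma_1(T)$. Since $\operatorname{bd}F_m$ is nowhere dense, $\Sigma_1(T)\cap F_m$ is meagre. □

**Remark 3.6.** a) Without the Aubin property one cannot expect *local* single-directionality anywhere. If $\varphi:\mathbb R\to\mathbb R$ is convex with a dense set of kinks, the subdifferential of $(y_1,y_2)\mapsto\varphi(y_1)+y_2$ has a dense exceptional set.

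b) The graph of any $l$-Lipschitz function $\mathbb R\to\mathbb R$ equals $\Sigma_1(T)$ for a quasimonotone $T$. Take $T=\{(l+1,1),(l+1,-1)\}$ on the graph and $T=\emptyset$ elsewhere.

c) We do not know whether Theorem 3.2 holds for every space whose density is uncountable, below $\mathfrak c$ and of countable cofinality. Separability also plays a decisive role in a different problem, the integration of cyclically quasimonotone maps [9].

## 4. Sharp estimates in Euclidean spaces.

In this section $Y=Y^*=\mathbb R^n$ and $1\le k\le n-1$. Let $\nu$ be the rotation-invariant probability on the set of $k$-dimensional subspaces. The subspaces blocked by a given set form an open family, and we define
$$\theta_k(y)=\pi\,\nu\{L:T(y)\text{ blocks }L\}\in[0,\pi].$$
Up to normalization, this is a Grassmann angle [14] of the cone generated by $T(y)$. It is positive exactly on $\Sigma_k(T)$. Two nonzero vectors at angle $\theta$ block a random line with probability $\theta/\pi$, so
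$$\operatorname{ang}T(y)\le\theta_1(y).\tag{4.1}$$

For an $(n-k)$-dimensional subspace $P$, let $J(P,L)$ be the absolute Jacobian of the orthogonal projection $P\to L^\perp$. The number $c=\int J(P,L)\,d\nu(L)$ does not depend on $P$. By Kubota's formula [19], the $(n-k)$-th intrinsic volume of a compact convex set $K$ is
$$V_{n-k}(K)=\frac1c\int\mathcal H^{n-k}(K|L^\perp)\,d\nu(L),\tag{4.2}$$
where $K|L^\perp$ is the orthogonal projection of $K$. Recall that $V_m(K)=\mathcal H^m(K)$ if $\dim K=m$. If $\dim K=m+1$, then $V_m(K)$ is half the $\mathcal H^m$-measure of the relative boundary of $K$.

**Theorem 4.1.** *Let $T:\mathbb R^n\to2^{\mathbb R^n}$ be quasimonotone and let $1\le k\le n-1$. For every compact convex set $K$,*
$$\int_K^*\sin^2\frac{\theta_k(y)}2\;d\mathcal H^{n-k}(y)\le V_{n-k}(K).\tag{4.3}$$

For $k=1$, (4.1) and (4.3) give (1.1).

The proof starts from the fact that each translate of $L$ contains at most one point $y$ at which $T(y)$ blocks $L$. To obtain the optimal weight from this we need three lemmas.

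Let $\gamma$ denote the standard Gaussian measure of the Euclidean space under consideration, and $\Phi$ the standard normal distribution function. Ehrhard's inequality [10] states that
$$\Phi^{-1}\big(\gamma(\lambda A+(1-\lambda)B)\big)\ge\lambda\Phi^{-1}(\gamma(A))+(1-\lambda)\Phi^{-1}(\gamma(B))$$
for $0\le\lambda\le1$ and convex sets $A,B$ with measures in $]0,1[$. The first lemma is a form of the Landau–Shepp inequality [17]. We include a proof because we also need it for sets of measure below $1/2$.

**Lemma 4.2.** *Let $D\ne\mathbb R^k$ be a closed convex subset of $\mathbb R^k$ with nonempty interior, and put $G(t)=\Phi^{-1}(\gamma(tD))$. Then $G(t)/t$ is continuous and nondecreasing on $]0,\infty[$.*

*Proof.* The function $G$ is finite. By Ehrhard's inequality it is concave, hence continuous. Let $r\in\mathbb R$ be the infimum of the support function of $D$ over unit vectors. Comparing $D$ with the half-spaces containing it gives $G(t)\le rt$.

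We claim that $G(t)/t\to r$ as $t\to\infty$. If $r>0$, then $D\supset B(0,r)$, so
$$1-\gamma(tD)\le\exp(-r^2t^2/2+o(t^2)).$$
If $r\le0$ and $\rho>|r|$, then $D$ meets the open ball $B(0,\rho)$, since otherwise separation would give $r\le-\rho$. The intersection has some positive volume $v$, and
$$\gamma(tD)\ge(2\pi)^{-k/2}\,v\,t^ke^{-\rho^2t^2/2}.$$
In both cases the claim follows from $\log(1-\Phi(s))=\log\Phi(-s)\sim-s^2/2$ as $s\to\infty$.

By concavity, all difference quotients of $G$ are therefore at least $r$. For $0<s<t$,
$$G(t)\ge G(s)+r(t-s)\ge G(s)+\frac{G(s)}s(t-s)=\frac ts\,G(s).\qquad\square$$

The next lemma says that, among convex cones of given solid angle in a half-space, a wedge lying against the boundary has the smallest mean height.

**Lemma 4.3.** *Let $F$ be a Euclidean space of dimension $k+1$ and $\tau\in F$ a unit vector. Let $C\subset\{z\in F:\langle\tau,z\rangle\ge0\}$ be a closed convex cone with nonempty interior, and put $\theta=2\pi\gamma(C)$. Then*
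$$\sqrt{2\pi}\int_C\langle\tau,z\rangle\,d\gamma(z)\ge\sin^2\frac\theta2 .$$

*Proof.* Let $D=\{z\in\tau^\perp:\tau+z\in C\}$. The section of $C$ at height $t>0$ is $t\tau+tD$. If $D=\tau^\perp$, then $\theta=\pi$ and equality holds. Otherwise $0<\theta<\pi$ and Lemma 4.2 applies to $D$.

Put $b=-\cot\theta$. The set $\{(s,t):t>0,\ s\le bt\}$ is the plane sector with polar angles between $\pi-\theta$ and $\pi$. Integration in polar coordinates gives
$$\int_0^\infty\Phi(bt)\,d\gamma(t)=\frac\theta{2\pi},\qquad\int_0^\infty t\,\Phi(bt)\,d\gamma(t)=\frac{1-\cos\theta}{2\sqrt{2\pi}}.\tag{4.4}$$
By the first identity, $\Delta(t)=\gamma(tD)-\Phi(bt)$ has integral zero over $]0,\infty[$ with respect to $\gamma$. Being continuous, it vanishes at some $t_0>0$.

The sign of $\Delta(t)$ is that of the nondecreasing function $G(t)/t-b$. Hence $(t-t_0)\Delta(t)\ge0$, and so $\int_0^\infty t\Delta(t)\,d\gamma(t)\ge0$. Since
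$$\int_C\langle\tau,z\rangle\,d\gamma(z)=\int_0^\infty t\,\gamma(tD)\,d\gamma(t),$$
the second identity in (4.4) completes the proof. □

**Lemma 4.4.** *Let $P$ be an $(n-k)$-dimensional subspace and let $A\subset\mathbb R^n$ block no line of $P$. Let $\mathcal L$ be the family of $k$-dimensional subspaces blocked by $A$, and put $\theta=\pi\nu(\mathcal L)$. Then*
$$w:=\frac1c\int_{\mathcal L}J(P,L)\,d\nu(L)\ge\sin^2\frac\theta2 .$$

*Proof.* We may assume $\theta>0$. The closed convex cone $C$ generated by $A$ blocks the same subspaces as $A$. By Lemma 2.2 ii), the orthogonal projection of $A$ on $P$ lies in $\mathbb R_+\tau$ for some unit vector $\tau\in P$. Hence
$$C\subset\{z\in F:\langle\tau,z\rangle\ge0\},\qquad F=P^\perp\oplus\mathbb R\tau .$$

Let $M$ be a $k\times n$ matrix with independent standard normal entries, and let $L$ be its row space. By rotation invariance, $L$ has law $\nu$ and is independent of $MM^{\mathsf T}$. The cone $C$ blocks $L$ exactly when no nonzero linear form is nonpositive on the convex cone $MC$, that is, when $MC=\mathbb R^k$.

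Complementary minors of an orthogonal matrix have equal absolute values. So the projections $P\to L^\perp$ and $P^\perp\to L$ have the same absolute Jacobian, which gives
$$|\det(M|_{P^\perp})|=J(P,L)\sqrt{\det MM^{\mathsf T}}.$$
Let $\xi\in F$ be the cross product of the $k$ rows of $M|_F$, written in an orthonormal basis of $F$. Almost surely $\xi$ spans the kernel of $M|_F$. Its law is rotation-invariant in $F$, and $|\det(M|_{P^\perp})|=|\langle\tau,\xi\rangle|$. Using the independence noted above, we obtain
$$\frac\theta\pi=\mathbb P(MC=\mathbb R^k),\qquad w=\frac{\mathbb E\big[|\langle\tau,\xi\rangle|\,\mathbf 1_{\{MC=\mathbb R^k\}}\big]}{\mathbb E|\langle\tau,\xi\rangle|}.\tag{4.5}$$

Suppose first that $\dim\operatorname{span}C\le k$. Since $MC=\mathbb R^k$ for some $M$, the cone $C$ is a $k$-dimensional subspace. It lies in the half-space above, so $C=P^\perp$. Then $\theta=\pi$ and $w=1$.

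Otherwise $C$ has nonempty interior in $F$. If $\mathbb R\xi$ meets this interior, then $MC$ contains a neighbourhood of $0$, so $MC=\mathbb R^k$. If it does not, some nonzero linear form on $F$ vanishes at $\xi$ and is nonpositive on $C$. This form factors through $M|_F$, so $MC\ne\mathbb R^k$.

Thus, almost surely, the event in (4.5) is $\{\xi\in\operatorname{int}_FC\}\cup\{-\xi\in\operatorname{int}_FC\}$, a disjoint union. The direction of $\xi$ is uniform and independent of its length. With $\gamma$ the Gaussian measure of $F$, we get
$$\theta=2\pi\gamma(C),\qquad w=\frac{2\int_C\langle\tau,z\rangle\,d\gamma}{\int_F|\langle\tau,z\rangle|\,d\gamma}=\sqrt{2\pi}\int_C\langle\tau,z\rangle\,d\gamma.\tag{4.6}$$
Lemma 4.3 now applies. □

*Proof of Theorem 4.1.* Replacing $T$ by $\widehat T$ does not decrease $\theta_k$. We may thus assume that $T$ has closed graph and takes its values in the closed unit ball.

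*Step 1: measurability.* For $m\ge1$, consider the pairs $(y,L)$ such that every unit vector $d\in L$ satisfies $\langle u,d\rangle\ge1/m$ for some $u\in T(y)$. These pairs form a closed set. The union of these sets over $m$ is $\{(y,L):T(y)\text{ blocks }L\}$. Hence $\theta_k$ is a Borel function and $\Sigma_k(T)$ is $\sigma$-compact.

By Proposition 3.1, $\Sigma_k(T)$ is countably $(n-k)$-rectifiable. So, up to an $\mathcal H^{n-k}$-null set, $\Sigma_k(T)\cap K$ is a countable disjoint union $W=\bigcup_iW_i$ of Borel sets, each contained in an $(n-k)$-dimensional $C^1$ submanifold $S_i$ [12, 3.2.29]. For $y\in W_i$, let $P_y$ be the tangent space of $S_i$ at $y$.

*Step 2: for almost every $y\in W$, $T(y)$ blocks no line of $P_y$.* Consider the countably many sets $W_i\cap E(\mathbb Re,\delta)$, with $e\in\mathbb Q^n\setminus\{0\}$ and $\delta>0$ rational. By Lebesgue's density theorem, almost every $y\in W$ is a point of outer density one, in $S_i$, of each of these sets to which it belongs. Fix such a point $y\in W_i$.

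Suppose that $T(y)$ blocks $\mathbb Rd$ for a unit vector $d\in P_y$. By Lemma 2.3 i), there are $e$ and $\delta$ as above with
$$y\in E(\mathbb Re,\delta),\qquad\|d-e\|<\delta\|e\|.$$
Since $y$ is a density point and $d$ is tangent to $S_i$, there are $y_j\in E(\mathbb Re,\delta)$ and $t_j\downarrow0$ with $(y_j-y)/t_j\to d$. Lemma 2.3 ii) gives
$$\|y_j-y-t_je\|\ge\delta t_j\|e\|.$$
Dividing by $t_j$ and passing to the limit yields $\|d-e\|\ge\delta\|e\|$, a contradiction.

*Step 3: projections.* For each $L$, let $W_L=\{y\in W:T(y)\text{ blocks }L\}$. Two distinct points $x,y\in W_L$ with $y-x\in L$ would give (2.1). So the orthogonal projection on $L^\perp$ is injective on $W_L$. By the area formula,
$$\int_{W_L}J(P_y,L)\,d\mathcal H^{n-k}(y)=\mathcal H^{n-k}(W_L|L^\perp)\le\mathcal H^{n-k}(K|L^\perp).$$
The measure $\mathcal H^{n-k}$ is $\sigma$-finite on $W$. Integrating in $L$ and using Tonelli's theorem and (4.2), we obtain
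$$\int_W\Big(\frac1c\int_{\{L\,:\,T(y)\text{ blocks }L\}}J(P_y,L)\,d\nu(L)\Big)\,d\mathcal H^{n-k}(y)\le V_{n-k}(K).$$
By Step 2 and Lemma 4.4, the expression in parentheses is at least $\sin^2(\theta_k(y)/2)$ almost everywhere on $W$. Since $\theta_k=0$ outside $\Sigma_k(T)$, (4.3) follows. □

We now show that the weight cannot be increased at any angle.

**Proposition 4.5.** *Let $1\le k\le n-1$, $0<\theta\le\pi$ and $\varepsilon>0$. There are a quasimonotone $T$ on $\mathbb R^n$ and a compact convex set $K$ with $V_{n-k}(K)>0$ such that*
$$\sin^2\frac\theta2\;\,\mathcal H^{n-k}\{y\in K:\theta_k(y)=\theta\}\ge(1-\varepsilon)V_{n-k}(K).$$
*If $k=n-1$, one can take $\varepsilon=0$. If $k=1$, the example also satisfies $\operatorname{ang}T=\theta_1$, so the weight in (1.1) is optimal too.*

*Proof.* For $\theta=\pi$, take an $(n-k)$-dimensional subspace $P$. Put $T=P^\perp$ on $P$ and $T=\emptyset$ elsewhere, and let $K$ be a cube of $P$. Then equality holds.

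Let $0<\theta<\pi$. By the intermediate value theorem there is $a>0$ with
$$\cos\theta+a\sin\theta=e^{a(\theta-2\pi)}.\tag{4.7}$$
Write $a=\tan\beta$ with $0<\beta<\pi/2$. In $\mathbb R^2=\mathbb C$, let $z(t)=e^{(a+i)t}$ for $t\le0$. This spiral has length $\ell=1/\sin\beta$. Let $K_t$ be the closed convex hull of $\{z(s):s\le t\}$, so that $K_t=z(t)K_0$.

For $0<\psi\le2\pi$, the support function of $K_0$ in the direction $e^{i(\psi-\beta)}$ is
$$h(\psi)=\sup_{s\le0}e^{as}\cos(s-\psi+\beta)=\max\{\cos(\psi-\beta),\ e^{a(\psi-2\pi)}\cos\beta\},$$
because the interior local maxima in $s$ occur on $\psi+2\pi\mathbb Z$. The first entry attains the maximum exactly when
$$q(\psi):=e^{-a\psi}(\cos\psi+a\sin\psi)\ge e^{-2\pi a}.$$
We have $q'(\psi)=-(1+a^2)e^{-a\psi}\sin\psi$, and $q(\theta)=q(2\pi)=e^{-2\pi a}$ by (4.7). For $0<\psi<2\pi$, the condition therefore means $\psi\le\theta$. So the normal cone $N(K_0,z(0))$ is a sector of angle $\theta$, and by similarity so is each $N(K_t,z(t))$.

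By Cauchy's formula and (4.7), the perimeter of $K_0$ is
$$\int_0^{2\pi}h\,d\psi=\sin(\theta-\beta)+\sin\beta+\frac{\cos\beta}a(1-\cos\theta-a\sin\theta)=(1-\cos\theta)\,\ell .$$

Put $m=n-k$ and write $\mathbb R^n=\mathbb R^2\times\mathbb R^{m-1}\times\mathbb R^{k-1}$. Define
$$T(z(t),p,0)=N(K_t,z(t))\times\{0\}\times\mathbb R^{k-1}\qquad(t\le0,\ p\in\mathbb R^{m-1}),$$
and $T=\emptyset$ elsewhere. Since $z(s)\in K_t$ for $s\le t$, this map is quasimonotone. By the first formula in (4.6), $\theta_k=\theta$ on its domain.

Let $K=K_0\times[0,\rho]^{m-1}\times\{0\}$. Then $\mathcal H^m(K\cap\operatorname{Dom}T)=\ell\rho^{m-1}$. Since $\dim K=m+1$,
$$V_m(K)=\sin^2\frac\theta2\;\ell\rho^{m-1}+(m-1)\,\mathcal H^2(K_0)\,\rho^{m-2}.$$
For $m=1$ this gives equality. For $m>1$, take $\rho$ large. □

## 5. Links with normal operators and variational systems.

### 5.1. The normal operator.

Let $g:Y\to\mathbb R\cup\{+\infty\}$ be quasiconvex. For $y\in\operatorname{dom}g$, let $N_g^a(y)$ be the normal cone at $y$ to the adjusted sublevel set of $g$, as defined in [8]. In [7, Section 4], the single-directionality of $N_g^a$ is examined when the sublevel sets are polyhedra. Since $N^a_g$ is quasimonotone [8, Proposition 3.3], Proposition 3.1 and Theorem 4.1 give the following without any polyhedrality.

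**Corollary 5.1.** *If $Y$ is separable and $g$ is quasiconvex, then $N_g^a$ is single-directional at all points of $\operatorname{dom}g$ outside countably many Lipschitz hypersurfaces. If $Y=\mathbb R^n$ with $n\ge2$, then for every compact convex $K$ with nonempty interior and every $0<\theta\le\pi$,*
$$\mathcal H^{n-1}\{y\in K\cap\operatorname{dom}g:\operatorname{ang}N_g^a(y)\ge\theta\}\le\frac{\mathcal H^{n-1}(\operatorname{bd}K)}{1-\cos\theta}.$$

The bound counts the corners of all the sublevel sets together and does not depend on $g$.

### 5.2. Solution maps.

Consider the solution map
$$R(x)=\{y:0\in f(x,y)+T(y)\}.$$
In [7, Theorem 5.1], single-directionality of $T$ is deduced from metric regularity of $R$. Without metric regularity, we can still show that few points solve the system for a large set of parameters.

**Corollary 5.2.** *Let $T$ be quasimonotone on $\mathbb R^n$ and let $1\le k\le n-1$. Suppose that $f:\mathbb R^p\times\mathbb R^n\to\mathbb R^n$ is $C^1$ in $x$, with $\nabla_xf(x,y)$ everywhere surjective. Then, for all $y$ outside countably many Lipschitz surfaces of codimension $k$, the set $R^{-1}(y)$ lies in a $C^1$ submanifold of $\mathbb R^p$ of codimension $n-k$.*

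*Proof.* If $y\notin\Sigma_k(T)$, Lemma 2.2 i) shows that $T(y)$ lies in a $k$-dimensional subspace $Z$. Hence $R^{-1}(y)\subset f(\cdot,y)^{-1}(Z)$. The latter set is empty or a $C^1$ submanifold of codimension $n-k$, because $f(\cdot,y)$ is a submersion. Proposition 3.1 concludes the proof. □
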